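# SHORTEST RUNS OF THE DUAL METHOD FOR THE MINIMAX QUADRATIC SUBPROBLEM STARTED AT AN ARBITRARY INDEX

Claude

*Autonomous unpublished manuscript*

**Summary.** Lukšan's dual method starts at one arbitrarily chosen index. We ask what this choice can cost if every later entering index is the best possible one among the violated constraints. For problems in $n$ variables, every starting index admits a run with at most $(4n+5)/3$ major steps in which no other index is deleted, and some starting index admits a run without deletions. On the other hand, for every $n\ge4$ there are a problem with $n+1$ functions and a starting index such that every run makes at least $n/(8\log_2 n)$ deletions. The worst-case number of unavoidable deletions is thus determined up to a logarithmic factor.

*Keywords:* minimax approximation, quadratic programming, dual method, Wolfe's method, Hirsch bound.

*AMS Classification:* 90C20, 65K05, 52B05.

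## 1. INTRODUCTION

Recursive quadratic programming methods for minimax approximation lead to the problem

$$\text{minimize }\ \tfrac12 s^TGs+z\quad\text{subject to}\quad f_i+a_i^Ts\le z,\ \ i\in M. \tag{1.1}$$

Here $M=\{1,\dots,m\}$, the matrix $G$ is positive definite, and the vectors $a_i\in R^n$ are assumed nonzero. The dual problem is

$$\text{minimize }\ \psi(u)=\tfrac12u^TA^TG^{-1}Au-f^Tu\quad\text{subject to}\quad e^Tu=1,\ u\ge0, \tag{1.2}$$

where $A=[a_1,\dots,a_m]$ and $e$ is a vector of ones.

We recall Lukšan's method [8]. If the vectors $a_i$, $i\in I$, are affinely independent, the *target* of $I$ is the minimizer of $\psi$ subject to $e^Tu=1$ and $u_i=0$ for $i\notin I$. The set $I$ is *basic* if its target is nonnegative. It then determines the solution $(s,z)$ of (1.1) with $I$ in place of $M$. An index $j$ is *violated* if $f_j+a_j^Ts>z$.

A *major step* adds a violated index and deletes indices until a basic set is obtained. When the enlarged set is affinely independent, $u$ moves on a straight line towards its target. If a coordinate is about to become negative, its index is deleted and $u$ turns towards the new target. For $f=0$ and a unit matrix $G$ this is Wolfe's method [10]. It is also closely related to the method of Goldfarb and Idnani [6].

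Algorithm 4.1 of [8] starts at $I=\{k\}$ with $k$ arbitrary. It adds a most violated index, but its analysis covers any violated index. A *run from $k$* will mean a sequence of major steps from $\{k\}$ to the solution, with any choice of violated indices. Let $L(n)$ be the length of a shortest run, maximized over all problems (1.1) in $R^n$ and all $k$. If every index of an optimal basic set had to enter only once, we would have $L(n)\le n+1$, an analogue of the Hirsch bound. We prove that

$$n+\frac{n}{8\log_2n}\ \le\ L(n)\ \le\ \frac{4n+5}{3},\qquad n\ge4. \tag{1.3}$$

Both bounds hold however ties between indices to be deleted are resolved. The short run is constructed from the solutions of subproblems, so the upper bound is an existence result and not a practical rule.

Earlier lower bounds for Wolfe's method concern particular rules. De Loera, Haddock and Rademacher [2] gave an exponential example for the minimum norm rule. Disser and Mosis [3] did so for the most violated index and several other rules by simulating the simplex method. Their simulation also shows that, if any basic set is allowed as the start, our question contains the monotone diameter problem for polytopes. The start at a single index is therefore essential in (1.3). The exponential bound for all rules due to Bach, Disser, Huiberts and Mosis [1] concerns convex maximization.

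The closest relatives of the upper bound are the short pivot sequences for linear programs of Fukuda and Terlaky [5] and of Forsgren and Wang [4]. Those sequences are not required to follow a ratio test that preserves feasibility. The idea of ranking constraints by the optimal value after their removal is taken from Kalai [7] and from Matoušek, Sharir and Welzl [9]. We know of no earlier form of either inequality in (1.3).

Section 2 proves the upper bound. Section 3 develops a doubling construction for problems on an orthant. Section 4 transfers it to (1.2) and proves the lower bound.

## 2. CONSTRUCTION OF A SHORT RUN

Let $V(S)$ be the optimal value of (1.1) with $S$ in place of $M$, and put $V(\emptyset)=-\infty$. The function $V$ is monotone. Since solutions are unique, nested sets with equal values have the same solution.

We use Theorems 2.1 and 3.1 of [8]: *a major step that adds a violated index $j$ to a basic set $I$ ends in a basic set $\bar I$ with $j\in\bar I\subset I\cup\{j\}$ and $V(\bar I)>V(I)$.*

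**Lemma 2.1.** *Let $I$ be basic.*

(a) *If $I\subset S$ and $V(I)<V(S)$, then some index of $S$ is violated.*

(b) *If $j$ is violated and $I\cup\{j\}$ is basic, then the step that adds $j$ deletes nothing.*

Proof. If no index of $S$ is violated, the solution for $I$ is feasible for $S$, which proves (a). In (b), the vector $u$ moves between two nonnegative vectors. □

Let the starting index $k$ be given.

**Algorithm 2.1.**

*Step 1.* Let $I^*$ be an optimal basic set. Choose an inclusion-minimal $K\subset I^*\setminus\{k\}$ with $V(K\cup\{k\})=V(M)$. Put $r=|K|\le n+1$ and $K_r=K$.

*Step 2.* Write $X_t=K_t\cup\{k\}$. For $t=r,\dots,1$, choose $j\in K_t$ maximizing $V(X_t\setminus\{j\})$ and put $K_{t-1}=K_t\setminus\{j\}$.

*Step 3.* Start at $\{k\}$. For $t=1,\dots,r$, add violated indices of $X_t$ by major steps until the value $V(X_t)$ is reached. These steps form *stage $t$*.

**Lemma 2.2.** *We have $V(X_t\setminus\{j\})<V(X_t)$ for all $j\in K_t$.*

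Proof. For $t=r$ this is the minimality of $K$. Suppose that it holds for $t$, and let $j$ be the index removed from $K_t$. Assume that $V(X_t\setminus\{i,j\})=V(X_t\setminus\{j\})$ for some $i\in K_{t-1}$. By monotonicity and the choice of $j$, the set $X_t\setminus\{i\}$ has this value too. The three sets therefore have a common solution. It satisfies all constraints of $X_t$, so $V(X_t\setminus\{j\})=V(X_t)$, a contradiction. □

**Theorem 2.1.** *From every starting index $k$ there is a run with at most $\lfloor(4n+5)/3\rfloor$ major steps. This run deletes no index other than $k$, and deletes $k$ at most $\lfloor(n+5)/3\rfloor$ times. From some starting index there is a run without deletions.*

Proof. Step 3 can be carried out by Lemma 2.1(a), and no stage is empty by Lemma 2.2. Every basic set produced in stage $t$ has value greater than

$$V(X_{t-1})=\max_{j\in K_t}V(X_t\setminus\{j\}),$$

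so it contains $K_t$. Hence only $k$ is ever deleted, and stage $t$ produces one of the sequences

$$(K_t),\qquad (X_t),\qquad (K_t,X_t).$$

Call a stage of the third kind *double*. By Lemma 2.1(b), a double stage cannot begin at $X_{t-1}$. It therefore has $t\ge2$ and is preceded by a stage $(K_{t-1})$.

If a double stage is followed by $(K_{t+1})$, we omit $X_t$ from the run. This is possible because Lemma 2.1 provides a step from $K_t$ to $K_{t+1}$. Every remaining double stage is either last or followed by $(X_{t+1})$. The numbers of two such stages thus differ by at least three, and there are at most $\lfloor(r+1)/3\rfloor$ of them.

The run consequently has at most $r+\lfloor(r+1)/3\rfloor$ steps. The index $k$ enters only in the remaining double stages, so it is deleted at most $1+\lfloor(r+1)/3\rfloor$ times.

For the last assertion, perform Steps 1 and 2 without $k$, so that $X_t=K_t$, and start at the singleton $K_1$. The same argument shows that stage $t\ge2$ produces only $K_t$. □

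## 3. ANALYSIS OF PROBLEMS ON AN ORTHANT

In this section we minimize

$$\Psi(u)=\tfrac12\|u-\mu\|_Q^2=\tfrac12(u-\mu)^TQ(u-\mu)$$

over $u\ge0$ in $R^N$, where $N$ is a finite set and $Q$ is positive definite. Additive constants are ignored. The target $u^I$ of $I\subset N$ minimizes $\Psi$ among the vectors vanishing outside $I$. Put

$$v^I=\nabla\Psi(u^I),\qquad \Delta_I=\|u^I-\mu\|_Q^2=-\mu^Tv^I. \tag{3.1}$$

The set $I$ is basic if $u^I\ge0$, and $j$ is violated if $v^I_j<0$. Major steps and runs are defined as before.

Suppose that $j$ is entering and that the current set is $T$. The gradient then vanishes on $T\setminus\{j\}$ and its $j$-th component is negative. Hence $u$ moves on the line through $u^T$ with direction $Q_{TT}^{-1}e_j$, where $e_j$ is a unit vector. In particular $u_j$ increases.

**Definition 3.1.** *The problem is nondegenerate if $u^I_i\ne0$ for $i\in I$ and $v^I_i\ne0$ for $i\notin I$, for every $I$, and no two coordinates reach zero simultaneously in any major step. It is admissible if, in addition, $\mu>0$ and $u_k^{\{k\}}>0$ for a distinguished index $k$.*

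By the description of the lines above, nondegeneracy for a fixed $Q$ excludes only finitely many hyperplanes of vectors $\mu$. It can thus be achieved by an arbitrarily small change of the linear term. A step without ties or vanishing quantities is decided by finitely many strict inequalities, so it persists under small changes of the data. All runs below start at $\{k\}$.

We want to attach a second copy of a problem at a much smaller scale, using the same index $k$. The first copy must then finish with $u_k$ small, and yet no run may be allowed to finish it without $k$ at little cost. Four new variables achieve this.

**Lemma 3.1.** *Let $\Psi$ be admissible. For every sufficiently small $\omega>0$ there is a strictly convex quadratic $\Psi_1(u,p,x,y,q)$ with the following properties.*

(a) *Its minimizer $\mu^1$ is positive, $\mu^1_k=\omega$, and the target of $\{k\}$ has $u_k>0$. The Hessian is independent of $\omega$. As $\omega\to0$, all other coordinates of $\mu^1$ have positive limits.*

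(b) *As long as a run has deleted none of $p,x,y,q$, each of its basic sets that contains $q$ also contains $k$.*

(c) *A run that deletes none of $p,x,y,q$ contains a complete run of $\Psi$.*

*Properties* (b) *and* (c) *persist under sufficiently small changes of the linear term.*

Proof. Consider

$$\tfrac12\|u-p\mu-\theta(x-q)e_k\|_Q^2+\tfrac12\left(y-1+p-\tfrac x4-q\right)^2+\varepsilon\,\Phi(p,x,q), \tag{3.2}$$

where

$$\Phi=\tfrac32(x-p-1-\eta q)^2+\tfrac12(p-2-\eta q)^2+\tfrac\gamma2(q-\zeta)^2 .$$

Since $\Delta_I>0$ for $I\ne N$, we can choose $0<\theta<\mu_k$ with

$$4\theta|v_k^I|<\Delta_I\quad\text{for all }I\ne N. \tag{3.3}$$

Choose $0<\eta<1$ with $\eta(\mu_k+2\theta)<\theta$. The minimizer of (3.2) is

$$q=\zeta,\quad p=2+\eta\zeta,\quad x=3+2\eta\zeta,\quad y=\left(1-\tfrac\eta2\right)\zeta-\tfrac14,$$

$$u_i=p\mu_i\ \ (i\ne k),\qquad u_k=2\mu_k+3\theta-\zeta\big(\theta-\eta(\mu_k+2\theta)\big).$$

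The last expression vanishes at some $\zeta_0>3$, where all other coordinates are positive. We keep $\zeta$ in a small interval around $\zeta_0$ and choose $\gamma>0$ with $\gamma\zeta<\eta$ there. Next we take $\varepsilon>0$ small.

The function $\Psi_1$ is (3.2) plus the term $\nu(e-e_k-Qe_k)^Tu$, where $\nu>0$ is small relative to all preceding choices. Finally we adjust $\zeta$ so that $\mu^1_k=\omega$.

The added term serves only to settle the signs at the targets of $\{k\}$, $\{k,y\}$ and $\{k,x,y\}$. At these targets it gives $u_k=\theta x+\nu>0$, and it makes the derivative with respect to each $u_i$, $i\ne k$, equal to $\nu>0$. This proves (a). All other calculations are made with $\nu=0$. They involve only strict inequalities and steps of the nondegenerate problem $\Psi$. Their conclusions therefore hold for small $\nu$, and after a further sufficiently small perturbation.

At $\{k\}$, the derivatives with respect to $p,x,y,q$ are $-1,\frac14,-1,1$ up to $O(\varepsilon)$. Thus either $y$ or $p$ enters first. We follow the run as long as none of the four new variables is deleted.

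*Case 1: $y$ enters first.* At $\{k,y\}$, the derivatives with respect to $p,x,q$ are $\varepsilon(1,-3,5\eta-\gamma\zeta)$, so $x$ enters. At $\{k,x,y\}$ we have $x=1$ and $y=5/4$. The derivatives are now $\varepsilon(-2,0,2\eta-\gamma\zeta)$, so $p$ enters.

For $k\in I\subset N$, the target of $I\cup\{p,x,y\}$ is

$$p=\frac{2\varepsilon}{\Delta_I+\varepsilon},\qquad x=p+1,\qquad y=\frac{5-3p}4,\qquad u=pu^I+\theta xe_k .$$

The derivative with respect to $q$ there equals $\varepsilon(\eta(2-p)-\gamma\zeta)$.

If $I\ne N$, then $p=O(\varepsilon)$, so this derivative and $p,x,y,u_k$ are positive. Hence $k$ stays and $q$ cannot enter before the last missing index of $N$ is added. At that moment the target has $y=-1/4$ and all its other coordinates in the current set are positive. So $y$ is deleted.

*Case 2: $p$ enters first.* For $I\subset N$, the target of $I\cup\{p\}$ is

$$p=\frac{1-\varepsilon}{1+\Delta_I+4\varepsilon}>0,\qquad u=pu^I,$$

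and the gradient with respect to $u$ there is $pv^I$. The map $(u,p)\mapsto u/p$ takes segments to segments and preserves signs. Consequently, steps that add indices of $N$ are exactly the steps of $\Psi$.

For $I\ne N$, the derivatives with respect to $x$ and $q$ are

$$p\left(\tfrac14\Delta_I-\theta v_k^I\right)+O(\varepsilon),\qquad p\left(\Delta_I+\theta v_k^I\right)+O(\varepsilon).$$

Both are positive by (3.3). Moreover, for every $I\subset N$ the target of $I\cup\{p,y\}$ has $p=-\varepsilon/(\Delta_I+4\varepsilon)<0$. Adding $y$ while $x$ and $q$ are absent therefore deletes $p$. Thus the run performs a complete run of $\Psi$ and arrives at $N\cup\{p\}$. This proves (c).

At $N\cup\{p\}$, the derivative with respect to $q$ is

$$1-p+\varepsilon\big(\eta(2p+5)-\gamma\zeta\big)>0,$$

so $x$ enters next. While all of $N\cup\{p\}$ is present and $y$ is absent, all targets, and hence all points of the path, satisfy

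$$p=1+\tfrac x4+q+O(\varepsilon),\qquad u=p\mu+\theta(x-q)e_k .$$

On the path we have $x,q\ge0$. Since $\theta<\mu_k$, no index of $N$ is deleted.

At $N\cup\{p,x\}$ the variable $y$ is not violated, because the target of $N\cup\{p,x,y\}$ has $y<0$. So $q$ enters, and then $y$. The last target is $\mu^1>0$. The index $k$ is present throughout these steps, which proves (b). □

**Lemma 3.2.** *Let $\Psi$ be admissible. There is an admissible problem whose variables are $k$, two copies of $N\setminus\{k\}$, and four new variables, with the following property. Every run either deletes a new variable or contains two successive complete runs of $\Psi$, one on each copy.*

Proof. Denote the variables of the second copy other than $u_k$ by $w$, and complete the square:

$$\Psi(u_k,w)=\tfrac12Q_{kk}(u_k-\omega_0-b^Tw)^2+W(w),\qquad \omega_0>0 .$$

Let $\tilde u=(u,p,x,y,q)$. The minimum of $\Psi_1$ for fixed $u_k$ is $\frac12\kappa(u_k-\omega)^2$. It is attained at $\mu^1+(u_k-\omega)c$, where $\kappa>0$ and the vector $c$ are independent of $\omega$. Put $\delta=\omega/\omega_0$ and $g=\mu^1-\omega e_k$, and define

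$$\Psi_2(\tilde u,w)=\Psi_1\big(\tilde u-(b^Tw)e_k-\Gamma(e^Tw)g\big)+\frac{\kappa\delta^2}{Q_{kk}}W(w/\delta).$$

We take $\omega$ small and then $\Gamma$ large.

Consider a run that deletes no new variable. As long as $w=0$, it follows a run of $\Psi_1$. Let $v$ and $\Delta$ be the quantities (3.1) for $\Psi_1$ at a nonoptimal basic set of this run. There

$$\frac{\partial\Psi_2}{\partial w_j}=\Gamma(\Delta+\omega v_k)+\text{terms independent of }\Gamma .$$

If $k$ is present, then $v_k=0$ and $\Delta>0$. If $k$ is absent, then $q=0$ by Lemma 3.1(b). In that case $\Delta$ stays bounded away from zero and $v_k$ stays bounded as $\omega\to0$. So the coefficient of $\Gamma$ is positive in both cases. For large $\Gamma$, no $w_j$ can enter before all variables $\tilde u$ are present. By Lemma 3.1(c), one run of $\Psi$ has then been completed.

From this moment on, as long as no variable of $\tilde u$ other than $u_k$ is deleted, the targets and the path satisfy

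$$\tilde u=\mu^1+(b^Tw)e_k+\Gamma(e^Tw)g+(u_k-\omega-b^Tw)c. \tag{3.4}$$

On this affine subspace, $\Psi_2$ equals $\kappa\delta^2Q_{kk}^{-1}\Psi(u_k/\delta,w/\delta)$. Its value starts at $O(\omega^2)$ and decreases, so $u_k-\omega-b^Tw=O(\omega)$, uniformly in $\Gamma$. Since $w\ge0$ and $g\ge0$, formula (3.4) shows that the coordinates of $\tilde u$ other than $u_k$ remain positive. The rest of the run is therefore a complete run of $\Psi$ on the second copy.

Formula (3.4) also shows that the minimizer of $\Psi_2$ is positive. The whole argument is stable under small changes of the linear term, and such a change makes $\Psi_2$ nondegenerate. □

Next we make the deletion of the new variables expensive. Assign a positive integer *price* $c_i$ to each index, with $c_k=1$. The *cost* of a run is the sum of the prices over all its deletions.

**Lemma 3.3.** *Suppose that every run of an admissible problem costs at least $D$. Then there is a problem on an orthant with $\sum c_i$ variables in which every run makes at least $D$ deletions, however ties are resolved. Its minimizer is positive, and the target of $\{k\}$ has $u_k>0$.*

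Proof. Replace $u_i$ by a group of variables $u_{i1},\dots,u_{ic_i}$ with mean $\bar u_i$, and minimize

$$\Psi(\bar u)+\tfrac\Lambda2\sum_{i,l}(u_{il}-\bar u_i)^2$$

with $\Lambda$ large. The two positivity assertions are immediate.

For a set $\hat I$ of new variables, let $I$ consist of the indices whose groups are complete in $\hat I$. By symmetry, the present variables of a group are equal at the target of $\hat I$. Write $v=\nabla\Psi(\bar u)$ at this target. A group with $l<c_i$ present variables satisfies

$$\bar u_i=-\frac{l\,v_i}{\Lambda c_i(c_i-l)}. \tag{3.5}$$

It follows that $\bar u\to u^I$ and $v\to v^I$ as $\Lambda\to\infty$. The derivative with respect to an absent variable of group $i$ is $v_i/c_i-\Lambda\bar u_i$, which has the sign of $v_i^I$.

We show by induction that the sets $I$, with repetitions omitted, form a run of $\Psi$. Suppose that $\hat I$ and $I$ are basic. If the entering variable does not complete its group, all targets of the step are close to $u^I$. No complete group then loses a variable, and $I$ is unchanged.

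If the entering variable completes group $j$, then $j$ is violated at $I$. Deletions in incomplete groups change the target by $o(1)$. The means therefore follow the corresponding segment of the step of $\Psi$ within $o(1)$. Group $j$ has positive targets and loses no variable. The variables of any other complete group remain equal to each other. By nondegeneracy, the first complete group to reach zero, if there is one, belongs to the index $i$ that the step of $\Psi$ deletes.

Let $T$ be the current set of that step. Since $u_i^T<0$, we have $v_i^{T\setminus\{i\}}>0$. After one variable of group $i$ has been deleted, the others have value zero and, by (3.5), negative targets. Hence all $c_i$ variables are deleted before the point moves again. The same argument applies to the remaining segments of the step.

Thus the run induces a run of $\Psi$, and each deletion of $i$ in the induced run accounts for $c_i$ deletions. □

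## 4. LOWER BOUND FOR THE DUAL METHOD

It remains to pass from the orthant to the simplex in (1.2).

**Lemma 4.1.** *Consider a problem $\Psi$ on an orthant with $n-1$ variables, $\mu>0$ and $u_k^{\{k\}}>0$. There is a problem* (1.1) *in $R^n$ with $m=n+1$, $f=0$ and a unit matrix $G$ such that all optimal multipliers are positive and every run from $k$ ends with a complete run of $\Psi$.*

Proof. Write $u=(u_k,w)$. Choose $\sigma>0$ such that $Q^{-1}-\sigma^2e_ke_k^T$ is positive definite, and call its inverse $B$. Introduce a variable $h$ and put

$$\rho=R-h+\tau e^Tw,\qquad E(u,h)=\tfrac12\|u-\mu-\sigma\rho e_k\|_B^2+\tfrac12\rho^2 .$$

Since $B^{-1}+\sigma^2e_ke_k^T=Q^{-1}$, we have

$$\min_{h}E(u,h)=\Psi(u). \tag{4.1}$$

The minimizing $\rho$ is an affine function of $u$ independent of $R$ and $\tau$. We minimize $E$ on the simplex

$$u\ge0,\qquad h\ge0,\qquad \alpha=U-u_k-\tau(h+e^Tw)\ge0 .$$

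We take $\tau>0$ small, then $R$ large, and then $U$ large. The unconstrained minimizer of $E$ then lies inside the simplex.

The barycentric coordinates are positive multiples of the components of $u$, $h$ and $\alpha$. An affine change of variables turns $E$ into half the squared Euclidean norm. Taking the images of the vertices as the vectors $a_i$, we obtain a problem (1.2) of the required form. The starting vertex is $u_k=U$.

*Before $\alpha$ enters.* Consider any set that contains $k$ but neither $h$ nor $\alpha$. Divide its target by $U$, let $U\to\infty$, and then let $\tau\to0$. The first limit does not depend on $R$. The second limit $u^0$ minimizes $u^TBu$ subject to $u_k=1$ and the prescribed zeros.

The index $h$ is violated exactly when $\partial_hE-\tau\partial_{u_k}E<0$. After division by $U$, this expression tends to

$$\sigma(Bu^0)_k=\sigma(u^0)^TBu^0>0 .$$

There are only finitely many sets to consider. Hence $k$ is not deleted and $h$ does not enter before $\alpha$ enters.

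*The step that adds $\alpha$.* Consider any set that contains $k$ and $\alpha$ but not $h$. Minimizing $E$ over $u_k$ leaves

$$W(w)+\tfrac12(R+\tau e^Tw)^2, \tag{4.2}$$

where $W$ is a strictly convex quadratic independent of $R$ and $\tau$. The target therefore has $w=O(1+\tau R)$ and $u_k=\sigma R+O(1+\tau R)>0$. So $k$ survives this step.

For large $R$, all partial derivatives of (4.2) at $w=0$ are positive. No nonempty set of variables $w_j$ then has a nonnegative target. The step thus ends at $\{k,\alpha\}$, where no $w_j$ is violated.

*The remaining steps.* The index $h$ enters next. By (4.1), the target of $\{k,\alpha,h\}$ has $u=u^{\{k\}}$. More generally, the target of $I\cup\{\alpha,h\}$ has $u=u^I$ and $h,\alpha>0$, and the gradient with respect to $u$ there is $v^I$. Hence $h$ and $\alpha$ are never deleted, and the remaining steps form a run of $\Psi$ from $\{k\}$. □

**Theorem 4.1.** *Let $n\ge4$. For each of the following assertions there are a starting index $k$ and a problem* (1.1) *in $R^n$, with $m=n+1$, $f=0$ and a unit matrix $G$, for which it holds however ties are resolved.*

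(a) *Every run from $k$ makes at least $n/(8\log_2n)$ deletions and has at least $n+n/(8\log_2n)$ major steps.*

(b) *Every run from $k$ that deletes no other index deletes $k$ at least $n/12$ times.*

Proof. Begin with

$$\tfrac12(u_k+2w_1-5w_2-1)^2+(w_1-w_2-1)^2+\tfrac12(w_2-1)^2,$$

whose minimizer is $(2,2,1)$. At $\{k\}$ we have $u_k=1$, and the derivatives with respect to $w_1$ and $w_2$ are $-2$ and $1$. So $w_1$ enters. The new target has $u_k=-1$ and $w_1=1$, so $k$ is deleted. A small perturbation gives an admissible problem $\Psi^{(0)}$ with the same property. All its prices are set to 1.

Obtain $\Psi^{(d+1)}$ from $\Psi^{(d)}$ by Lemma 3.2. Keep the prices in both copies, and give the four new variables the price $2^{d+1}$. By induction, every run of $\Psi^{(d)}$ costs at least $2^d$. In particular, a run that deletes only $k$ deletes it at least $2^d$ times.

Let $N_d$ be the number of variables other than $k$, and let $P_d$ be the sum of their prices. Then $N_0=P_0=2$ and

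$$N_{d+1}=2N_d+4,\qquad P_{d+1}=2P_d+4\cdot2^{d+1}.$$

Hence $N_d=6\cdot2^d-4$ and $P_d=2^d(4d+2)$.

For (a), take the largest $d$ with $P_d+2\le n$ and apply Lemma 3.3. Increase the number of variables to $n-1$ by independent terms $\frac12(u_i-1)^2$, which do not affect the other variables. Then apply Lemma 4.1. Every run of the resulting problem makes at least $2^d$ deletions. Since

$$2^{d+2}\le P_d+2\le n<P_{d+1}+2\le 8(d+2)2^d,$$

we obtain $2^d\ge n/(8\log_2n)$. The run starts with one index and ends with $n+1$ indices, so its length is $n$ plus the number of deletions.

For (b), take the largest $d$ with $N_d+2\le n$ and proceed in the same way without Lemma 3.3. Then $2^d>n/12$. □

Theorems 2.1 and 4.1(a) prove (1.3). In the problem of Theorem 4.1(a), all the unavoidable deletions are caused by the choice of the starting index, because another index admits a run without deletions.

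For runs that delete only the starting index, the worst-case number of unavoidable deletions lies between $n/12$ and $(n+5)/3$, so its order is exactly $n$. For unrestricted runs, we have not decided whether the logarithm in (1.3) can be removed.
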